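# When and why adaptive loss weights fail to train PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are often trained with loss weights that adapt to the neural tangent kernel (NTK), so that the boundary and residual terms converge at similar rates. We prove that this principle is incompatible with global convergence. For any prescribed response of the weights to the discrepancy between the NTK blocks, however weak or delayed, we construct a smooth, well-posed semilinear elliptic problem on which gradient descent drives both losses to infinity exponentially fast. Every fixed choice of weights converges to the solution of the same problem. In particular, a continuous rule based on the ratio of NTK traces is globally convergent if and only if it is constant. These results hold for infinitely wide tanh networks of any depth. With one hidden layer of width $N$, the error grows to $N^{1/2-o(1)}$. We also show that trace weights are nearly optimal for linear equations, determine a sharp bound on how much the weights may safely vary, and give a safeguard that restores global convergence.

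## 1 Introduction

A PINN [1] minimizes a weighted sum of a PDE residual loss and a boundary loss, and its success depends strongly on the weights. Wang, Yu and Perdikaris [2] attributed training failures to a discrepancy between the corresponding NTK blocks $K_{rr}$ and $K_{uu}$. Following an earlier heuristic [3], they proposed to weight each term by the inverse trace of its block. Their theory treats a linear equation, for which the limiting NTK, and hence the weights, are constant. They left nonlinear equations open.

For nonlinear equations the NTK of a PINN changes during training even at infinite width, as Bonfanti, Bruno and Cipriani showed [4]. The weights then really adapt, and the algorithm need not descend any fixed objective. Nonlinearity alone is not an obstacle: Sirignano, Spiliopoulos and Cohen [5] proved global convergence for a class of semilinear equations with a fixed loss. For adaptive NTK weights, the closest work is by Hirsch and Pichi [6]. Their Theorem 1 asserts that the residual tends to zero on average whenever the kernel is bounded and uniformly positive definite. We show that this assertion is false (Remark 4.3).

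It is classical that switching among stable systems can cause instability [7]. Nonconvergence is also known for Adam [8] and for games in which the players minimize different losses [9]. Those examples are free to choose the dynamics or the objectives. Here the network is given, the boundary loss is the usual one, both losses vanish at the unique solution, and a single equation has to defeat a whole class of weighting schemes.

Our contributions are as follows.

- We prove that every weighting scheme that responds to the NTK discrepancy with bounded delay diverges on some well-posed problem (Theorem 4.1). The weights may otherwise be random or depend on the whole history.
- We deduce that the only globally convergent trace-ratio rules are the constant ones (Corollary 4.2).
- We show that for linear equations no stable weight schedule is much faster than the trace rule (Proposition 5.1).
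- We find the sharp amount of weight variation that a given off-diagonal NTK block can tolerate (Theorem 5.2).
- We give a safeguard that makes any bounded weighting scheme globally convergent (Theorem 6.1).

Sections 2 and 3 describe the setting. Section 4 presents the divergence theorem, and Sections 5 and 6 the positive results. The longer proofs are in the appendices.

## 2 The infinite-width model

Consider a fully-connected network with scalar input, $L\ge1$ hidden layers, activation $\sigma=\tanh$, the NTK parameterization, and i.i.d. $\mathcal N(0,1)$ parameters. Its limiting NTK [10] is $\Theta=\Theta^{(L)}$, where $\Theta^{(0)}=\Sigma^{(0)}=1+xy$ and
$$
\Sigma^{(l)}=1+\mathbb E\,\sigma(Z_x)\sigma(Z_y),\qquad
\dot\Sigma^{(l)}=\mathbb E\,\sigma'(Z_x)\sigma'(Z_y),\qquad
\Theta^{(l)}=\Sigma^{(l)}+\dot\Sigma^{(l)}\Theta^{(l-1)}.
$$
Here $Z$ is the centered Gaussian process with covariance $\Sigma^{(l-1)}$.

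**Lemma 2.1.** *The kernel $\Theta$ is smooth, and $(T\otimes T)\Theta>0$ for every nonzero distribution $T$ supported in $[0,1]$.*

*Proof.* See Appendix A. ∎

Our infinite-width results use nothing else about the architecture.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$ on $[0,1]$, with norm $|\cdot|$. Let $k_x,k_x',k_x''\in\mathcal H$ represent evaluation at $x$ of a function and of its first two derivatives. We write $\|\cdot\|$ for the norm of $C^3[0,1]$, into which $\mathcal H$ embeds continuously.

The infinitely wide network is $u=u_0+\theta$. Here $u_0$ is the smooth initial output, and $\theta\in\mathcal H$ is trained by gradient descent from $\theta_0=0$.

## 3 PINNs with adaptive weights

### 3.1 Model problems

We add a lower-order term to the Poisson problem studied in [2]:
$$
F(u):=-\varepsilon u''+f(x,u,u')=0\ \text{ in }(0,1),\qquad u(0)=u(1)=0. \tag{3.1}
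$$
We call (3.1) *admissible* if $\varepsilon>0$, the function $f(x,u,p)$ is smooth, $\partial_uf\ge0$, and the first and second derivatives of $f$ in $(u,p)$ are bounded.

The losses are
$$
\mathcal L_b=\tfrac12\big(u(0)^2+u(1)^2\big),\qquad \mathcal L_r=\tfrac12\int F(u)^2\,d\mu ,
$$
where $\mu$ is Lebesgue measure or the empirical measure of $N_r$ collocation points $x_i$. Put
$$
\xi(x)=\nabla_\theta F(u)(x)=-\varepsilon k_x''+f_u\,k_x+f_p\,k_x',\qquad
T_b=|k_0|^2+|k_1|^2,\qquad T_r=\int|\xi|^2d\mu .
$$
For finitely many points, the NTK $K$ of the PINN is the Gram matrix of $k_0$, $k_1$ and the vectors $N_r^{-1/2}\xi(x_i)$. Thus $T_b=\operatorname{Tr}K_{uu}$ and $T_r=\operatorname{Tr}K_{rr}$.

**Lemma 3.1.** *For an admissible problem the following hold.*

*(a) For all $u,v\in H^2$,*
$$\|u-v\|_{H^2}\le C\big(\|F(u)-F(v)\|_{L^2}+|(u-v)(0)|+|(u-v)(1)|\big).$$
*Each map $w\mapsto(DF(u)w,w(0),w(1))$ is an isomorphism from $H^2$ onto $L^2\times\mathbb R^2$.*

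*(b) The trace $T_r$ lies between two positive constants. For distinct interior collocation points there is $k_{\min}>0$ such that $K\succeq k_{\min}I$ for every $u$.*

*Proof.* See Appendix A. ∎

So the solution $u^*$ is unique and stable. Its existence is classical, and also follows from the proof of Theorem 6.1.

### 3.2 Weights that respond to the discrepancy

A *run* is a sequence
$$
\theta_{n+1}=\theta_n-\eta\big(\lambda_b^n\nabla\mathcal L_b+\lambda_r^n\nabla\mathcal L_r\big)(\theta_n)
$$
with arbitrary positive weights. The measure $\mu=\mu_n$ may change at every step. We define the weight ratio, the discrepancy, the effective step and the elapsed time by
$$
\omega_n=\frac{\lambda_r^n}{\lambda_b^n},\qquad R_n=\frac{T_r(\theta_n)}{T_b},\qquad \eta_n=\eta\lambda_b^n,\qquad t_n=\sum_{j<n}\eta_j .
$$
The *trace rule* [2, Algorithm 1] is $\lambda_b=1+R$, $\lambda_r=1+1/R$, so that $\omega=1/R$. We keep only one qualitative feature of it: different levels of discrepancy lead to different weights.

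**Definition 3.2.** A *response profile* consists of nonempty open intervals $I_1,I_2\subset I\subset(0,\infty)$, numbers $0<\omega_{\min}\le\omega_-<\omega_+\le\omega_{\max}$, and a delay $D\ge0$. A run *obeys* the profile if the following hold for every $n$ such that $R_0,\dots,R_n\in I$.

1. We have $\omega_n\in[\omega_{\min},\omega_{\max}]$ and $\eta_n\le\min(1,1/T_b)$.
2. If $t_n\ge D$ and $R_j\in I_1$ for all $j$ with $t_j\in[t_n-D,t_n]$, then $\omega_n\le\omega_-$. If the same holds with $I_2$ in place of $I_1$, then $\omega_n\ge\omega_+$.

For small $\eta$, the trace rule obeys a profile with $D=0$ and
$$I=(0.99,1.01),\qquad I_1=(1.005,1.01),\qquad I_2=(0.99,0.995).$$
Every rule $\omega=\psi(R)$ with $\psi$ continuous, positive and nonconstant obeys some profile. This includes fractional powers of the trace ratio and clipped weights. A positive delay accommodates periodic updates and exponential moving averages.

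## 4 Training dynamics under responsive weights

Let $W_1$ denote the Wasserstein distance. A uniform grid of $N_r$ points is within $O(1/N_r)$ of Lebesgue measure in this distance.

**Theorem 4.1.** *Fix the depth and a response profile. There are $\varepsilon,c>0$ and a smooth function $\Phi(x,v,p)$, vanishing for $(v,p)$ near $0$, with the following property. For every $\gamma\ge1/c$ and $u^*=\gamma\sin\pi x$, the problem*
$$
-\varepsilon u''+\Phi\big(x,u-u^*,(u-u^*)'\big)=\varepsilon\pi^2u^*,\qquad u(0)=u(1)=0, \tag{4.1}
$$
*is admissible and has the solution $u^*$. Consider any run that obeys the profile, with $\|u_0\|\le c\gamma$ and $W_1(\mu_n,dx)\le c$ for all $n$.*

*(i) At infinite width, $R_n\in I$ for all $n$, and*
$$
\min\{\mathcal L_b(\theta_n),\mathcal L_r(\theta_n)\}\ge c\gamma^2e^{ct_n}\qquad\text{whenever }t_n\ge1/c .
$$

*(ii) Suppose the network has one hidden layer of width $N$, all its parameters are trained, and $R_n$ is computed from its own NTK. Fix $\gamma$ and $0<a<1/2$. On an event whose probability tends to one as $N\to\infty$, every such run with $t_n\to\infty$ reaches $|u_n(0)-u^*(0)|\ge N^a$ at a time $t_n=O(\log N)$.*

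*Proof.* See Appendix B. ∎

Under Gaussian initialization, $\|u_0\|\le c\gamma$ holds with probability $1-O(\gamma^{-2})$, uniformly in $N$, because $\mathbb E\|u_0\|_{H^4}^2$ is bounded. So the divergence is the typical outcome. It also persists for arbitrarily small learning rates and for the exact loss.

The mechanism is a ratchet. The boundary error relaxes quickly to a compromise between the two losses, at a position set by $\omega$. Meanwhile the slope at the boundary drifts slowly and serves as a clock. The equation makes $T_r$ a periodic function of this clock, so the weights move the compromise back and forth. The residual loss is shaped so that advancing the clock is always downhill for the *current* weighted loss. Each cycle of the weights adds more to the losses than the descent removes. Complex eigenvalues, which [2] suggested as a source of instability, play no role: for a positive diagonal matrix $\Lambda$, the matrix $K\Lambda$ is similar to $\Lambda^{1/2}K\Lambda^{1/2}$.

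With the profile displayed in Section 3.2, the trace rule diverges while both of its weights stay within one percent of $2$. Nearly constant weights therefore do not certify stable training.

**Corollary 4.2.** *Let $\psi:(0,\infty)\to(0,\infty)$ be continuous. Train the infinitely wide network with $\mu=dx$, $\lambda_b=1$ and $\lambda_r=\psi(T_r/T_b)$. The following are equivalent.*

*(a) For every admissible problem, every smooth $u_0$ and all sufficiently small $\eta$, the iterates converge uniformly to $u^*$.*

*(b) The function $\psi$ is constant.*

*Proof.* Suppose $\psi(R')<\psi(R'')$. Take small neighborhoods $I_1\ni R'$ and $I_2\ni R''$ inside an interval $I$ with compact closure in $(0,\infty)$, and apply Theorem 4.1 with $u_0=0$. The constant case is contained in Theorem 6.1. ∎

**Remark 4.3.** Take a fixed, sufficiently fine interior grid in Theorem 4.1(i). The iterates then lie in a finite-dimensional space. The kernel and the weights are bounded above and below, and the loss gradients are Lipschitz on an open convex set containing the run (Appendix B.4). These are the hypotheses of [6, Theorem 1], yet the residual diverges for all small $\eta$. The proof in [6] uses the bound $r^TK\Lambda r\ge\lambda_{\min}(K\Lambda)|r|^2$, which can fail because $K\Lambda$ is not symmetric.

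## 5 When balancing is safe

For linear equations the proposal of [2] can be justified in a strong sense. Fix $\mu$ and put
$$E=\frac{\mathcal L_b}{T_b}+\frac{\mathcal L_r}{T_r},\qquad r_{\rm eff}=\max_{i\in\{b,r\}}\frac{T_i}{\|\nabla^2\mathcal L_i\|_{\rm op}} .$$
The effective rank $r_{\rm eff}$ stays bounded as the collocation grid is refined.

**Proposition 5.1.** *Let $F$ be affine. Let $\theta_n$ be any run with $\eta\|\nabla^2(\lambda^n_b\mathcal L_b+\lambda^n_r\mathcal L_r)\|_{\rm op}\le1$ for all $n$. Let $\tilde\theta_k$ be the run of the trace rule with learning rate $1/(2T_b+2T_r)$. Then, for all $n$ and $k\ge1$,*
$$E(\tilde\theta_k)\le E(\theta_n)+2r_{\rm eff}\,\frac nk\,E(0).$$

*Proof.* Let $J$ be convex with a $1/\eta$-Lipschitz gradient, and let $\theta^+=\theta-\eta\nabla J(\theta)$. By [11, Lemma 2.3], for every $z$,
$$2\eta\big(J(\theta^+)-J(z)\big)\le|\theta-z|^2-|\theta^+-z|^2 .$$
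The step condition gives $\eta\lambda_i^n\le r_{\rm eff}/T_i$. Taking $z=0$ along the first run therefore yields $|\theta_n|^2\le2nr_{\rm eff}E(0)$.

The second run is gradient descent on $E$ with step $1/2$, and $\|\nabla^2E\|_{\rm op}\le2$. Take $z=\theta_n$, sum over $k$ steps, and use that $E$ decreases. This gives $E(\tilde\theta_k)\le E(\theta_n)+|\theta_n|^2/k$. ∎

For nonlinear problems, safety depends on the block $K_{ur}$, which the trace rule ignores. Consider any smooth residual map $r=(r_b,r_r)$ with losses $\mathcal L_i=\frac12|r_i|^2$ and kernel $K=Dr\,Dr^T$. Define its *coupling* as $\|K_{uu}^{-1/2}K_{ur}K_{rr}^{-1/2}\|_{\rm op}$. For $0<\varrho<1$ let
$$Q(\varrho)=\Big(\frac{1+\sqrt{1-\varrho^2}}{\varrho}\Big)^4 .$$

**Theorem 5.2.** *Consider the flow $\dot\theta=-\lambda_b\nabla\mathcal L_b-\lambda_r\nabla\mathcal L_r$. Suppose that along it $K\succeq k_{\min}I$, the coupling is at most $\varrho$, $\lambda_b\ge1$, and $\lambda_r/\lambda_b\in[\omega_{\min},\omega_{\max}]$.*

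*(i) If $\omega_{\max}/\omega_{\min}<Q(\varrho)$, both losses tend to zero exponentially.*

*(ii) For every $Q>Q(\varrho)$ there are a smooth residual map with $K$ uniformly positive definite everywhere, and a trajectory of the trace rule that satisfies the hypotheses with $\omega_{\max}/\omega_{\min}=Q$, on which both losses tend to infinity.*

*Proof.* See Appendix C. ∎

Since $Q(\varrho)\to1$ as $\varrho\to1$, nearly parallel gradients leave almost no room for adaptation. Problem (4.1) produces such gradients by placing its nonlinearity next to the boundary.

## 6 Practical insights

By Theorem 4.1, a convergent adaptive scheme must be able to postpone its response indefinitely. The following safeguard lets a weight grow only as fast as the loss decreases. It is related to the monotone step sizes of AMSGrad [8] and to the spaced updates of [6, Corollary 2], which give vanishing average gradients.

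> **Algorithm 1 (safeguarded weights).** Let $\hat\lambda^n_b,\hat\lambda^n_r$ be the weights proposed by any scheme, and set $\lambda^0=\hat\lambda^0$. For $n=0,1,\dots$:
>
> (a) With $E_n=\lambda_b^n\mathcal L_b+\lambda_r^n\mathcal L_r$, set $\theta_{n+1}=\theta_n-\eta\nabla E_n(\theta_n)$. Stop if $E_n(\theta_{n+1})=0$.
>
> (b) Set $q_n=\sqrt{E_n(\theta_n)/E_n(\theta_{n+1})}$ and $\lambda_i^{n+1}=\min\{\hat\lambda_i^{n+1},\,q_n\lambda_i^n\}$.

**Theorem 6.1.** *Consider an admissible problem at infinite width, with any smooth $u_0$ and a fixed $\mu$. Suppose the proposed weights lie in a compact subset of $(0,\infty)$. For all sufficiently small $\eta$, Algorithm 1 has the following properties.*

*(i) If $\mu=dx$, then $u_n\to u^*$ in $C^1[0,1]$.*

*(ii) For distinct interior collocation points, both losses tend to zero geometrically. If $\hat\lambda^n$ is a continuous function of $\theta_n$, then $\lambda^n=\hat\lambda^n$ for all large $n$.*

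*Constant proposals are never modified, so both conclusions hold for fixed weights.*

*Proof.* See Appendix D. ∎

By Lemma 3.1(b), the trace rule satisfies the hypotheses. On a fixed grid the safeguard alters it for only finitely many steps.

## 7 Discussion

Balancing the NTK blocks is nearly optimal for linear equations. For nonlinear equations, any response to their discrepancy with bounded delay can turn convergent training into divergent training. Tying weight increases to actual progress removes this failure.

The equation in Theorem 4.1 is constructed for the purpose. It depends on the profile, it has a rapidly oscillating term, and its divergence rate may be small. The theorem rules out a general guarantee, but does not say how often the instability occurs in physical models. We have also not treated Adam, deep networks of finite width, or rules that use the residual values and obey no response profile.

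## Appendix A. Proofs of Lemmas 2.1 and 3.1

*Lemma 2.1.* By Gaussian integration by parts, the derivatives of $\mathbb E\,\sigma^{(i)}(Z_x)\sigma^{(j)}(Z_y)$ with respect to the covariance entries are expectations of the same kind. They are bounded and continuous on the closed cone of covariance matrices. Smoothness follows by induction on the depth.

Suppose $(T\otimes T)\Sigma^{(1)}=0$. Then $T(\sigma(w\,\cdot+b))=0$ for all $w,b$. Differentiating in $w$ at $0$ gives $\sigma^{(j)}(b)\,T(x^j)=0$ for all $j$ and $b$. So all moments of $T$ vanish, and $T=0$. Since $\Theta^{(1)}\succeq\Sigma^{(1)}$, this settles $L=1$.

For $l>1$, the function $m(x)=\mathbb E\sigma'(Z_x)$ is smooth and positive, and $\dot\Sigma^{(l)}-m\otimes m$ is a covariance. By the Schur product theorem, $\Theta^{(l)}\succeq(m\otimes m)\Theta^{(l-1)}$. Apply the induction hypothesis to $mT$. ∎

*Lemma 3.1.* Both $DF(u)w$ and, for $w=u-v$, the difference $F(u)-F(v)$ have the form $-\varepsilon w''+b_1w'+b_0w$. The coefficients are uniformly bounded and $b_0\ge0$. Multiplication by $P(x)=\exp(-\int_0^xb_1/\varepsilon)$ gives $-\varepsilon(Pw')'+Pb_0w$, which is uniformly coercive on $H_0^1$. Subtract the affine interpolant of the boundary values, apply the Lax–Milgram lemma, and recover $w''$ from the equation. This proves (a).

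By Lemma 2.1, the vectors $k_x,k_x',k_x''$ at distinct points are linearly independent. The coefficient of $k_x''$ in $\xi(x)$ is always $-\varepsilon$, and the other coefficients are bounded. This proves (b). ∎

## Appendix B. Proof of Theorem 4.1

We choose parameters in the order $B,\kappa,\delta,\nu,\rho,\varepsilon,c$. The first is large, and each of the others is small in terms of its predecessors. The constant in a term such as $O(\delta)$ depends only on the kernel, the profile and the parameters preceding $\delta$. It never depends on $\gamma$ or on the step. Throughout, $e=u-u^*$ and $y=(e(0),e(1))$.

### B.1 The equation

**Coordinates.** Let $G$ be the Gram matrix of $k_0,k_1$, with smallest eigenvalue $\lambda_G>0$. Choose $c_0,c_1$ so that $k_\perp=k_0'-c_0k_0-c_1k_1$ is orthogonal to $k_0$ and $k_1$. By Lemma 2.1, $k_\perp\neq0$. The clock is the linear functional
$$s=s(e)=-\delta\big(e'(0)-c_0e(0)-c_1e(1)\big).$$
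It satisfies $s(k_0)=s(k_1)=0$ and $s(k_0')=-\delta|k_\perp|^2$.

Let $\Pi e$ be the element of $\operatorname{span}\{k_0,k_1,k_0'\}$ with the same values $e(0),e(1),e'(0)$ as $e$. For a constant $C_0$ depending only on $\Theta$,
$$\|\Pi e\|\le C_0(|y|+|s|/\delta),\qquad \|e-\Pi e\|\le C_0\|e\|.$$
Put $C_1=C_0(\|\sin\pi x\|+1)$, $M=2C_0+C_1+2$ and $Y=\omega_{\max}+2$. We will trap the run in the open convex set
$$\mathcal U=\{e:\ s>2,\ \ |y|<Ys,\ \ \|e\|<Ms/\delta\}.$$

**Periodic functions.** Put $\bar\omega=(\omega_-+\omega_+)/2$ and $g=\min\{(\omega_+-\omega_-)/4,\ \omega_{\min}/2,\ 1\}$. Let $Z_1=\mathbb Z$ and $Z_2=\mathbb Z+\frac12$. Choose smooth $1$-periodic functions as follows.

- For $i=1,2$, the function $p_i\ge0$ has mean one and is supported within distance $1/16$ of $Z_i$.
- The function $\tau$ takes values in $I$, and within distance $1/8$ of $Z_i$ it equals a constant in $I_i$.

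Fix $\Delta>0$ so that these inclusions in $I$ and $I_i$ survive perturbations of size $\Delta$. Define $1$-periodic functions $\alpha,\beta$ by
$$\alpha'=\frac{B+2}{g}(p_2-p_1),\qquad \beta'=\bar\omega\alpha'+(B+2)(p_1+p_2-2).$$
This is possible because both right-hand sides have mean zero.

**The effective residual loss.** For $s>0$ let $\varphi=\varphi(s)=(\log s)/\kappa$ and
$$W(v,s)=s^2\big(B+\kappa\beta(\varphi)\big)+sv\big(1+\kappa\alpha(\varphi)\big).$$
Take $B\ge10Y$ and $\kappa$ small. If $z=-v/s$ satisfies $|z|\le3Y$, then $Bs^2/2\le W\le2Bs^2$, $W_v=s(1+O(\kappa))>0$, and
$$
\frac{W_s}{s}=-4-z+(B+2)\Big[p_1\Big(1-\frac{\bar\omega-z}{g}\Big)+p_2\Big(1-\frac{z-\bar\omega}{g}\Big)\Big]+O(\kappa).
$$
Hence $W_s\le-3s$ provided that
$$
z\ge0,\qquad z\le\bar\omega-g\ \text{ if }p_1(\varphi)>0,\qquad z\ge\bar\omega+g\ \text{ if }p_2(\varphi)>0. \tag{B.1}
$$

**The nonlinearity.** Choose three smooth functions.

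- The function $\vartheta$ is nondecreasing, equals the identity on $[-2Y,2Y]$, is locally constant outside $[-3Y,3Y]$, and satisfies $|\vartheta|\le3Y$.
- The function $\zeta\ge0$ vanishes for $s\le1/2$ and equals $1$ for $s\ge1$.
- The function $\chi\ge0$ is supported in $(0,\rho)$, and $\int\chi^2=1$.

With $A(\varphi)=\sqrt{2T_b\tau(\varphi)}/(\delta|k_0'|)$, define
$$
h(v,s)=\zeta(s)\sqrt{2W\big(s\vartheta(v/s),s\big)},\qquad
d(x,s)=\varepsilon\,\zeta(s)\,sA(\varphi)\sin\frac{4Mx+\log s}{\varepsilon},
$$
$$
\Phi(x,v,p)=\chi(x)\big[h(v,-\delta p)+d(x,-\delta p)\big].
$$
Both $h$ and $d$ are understood to vanish for $s\le1/2$. Their derivatives of order $j$ in $(v,s)$ are bounded by a constant times $s^{1-j}$, and $h_v\ge0$. So (4.1) is admissible. Its residual is $F=-\varepsilon e''+\Phi(x,e,e')$, which vanishes at $e=0$.

### B.2 The gradient and the trace

The term $h$ determines the gradient of $\mathcal L_r$, while $d$ determines the trace. For $e\in\mathcal U$ and $0<\omega\le\omega_{\max}$ define
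$$
V=-\nabla\mathcal L_b-\omega\nabla\mathcal L_r,\qquad
V^\circ=-e(0)k_0-e(1)k_1-\omega\big(W_vk_0-\delta W_sk_0'\big).
$$
In $V^\circ$ the derivatives of $W$ are evaluated at $(e(0),-\delta e'(0))$. Note that $-\delta e'(0)=s(1+O(\delta))$.

**Lemma B.1.** *The parameters can be chosen so that, for all $e\in\mathcal U$ and all $\mu$ with $W_1(\mu,dx)\le c$,*
$$\|V-V^\circ\|\le\nu s/2,\qquad |T_r/T_b-\tau(\varphi(s))|\le\Delta/2,\qquad \mathcal L_r\ge s^2.$$

*Proof.* Let $S(x)=-\delta e'(x)$. On $[0,\rho]$ we have $S=S(0)+O(\rho)s$ and $e=e(0)+O(\rho)s$. So $S\ge s/2>1$ and $|e|\le2YS$ there, and consequently $h(e,S)^2=2W(e,S)$.

Since $|S'|\le Ms$, the phase $\Psi=4Mx+\log S$ satisfies $\Psi'\ge2M$ on $[0,\rho]$. Its second derivative is bounded uniformly on $\mathcal U$. Direct differentiation gives
$$
F=\chi h+O(\varepsilon)s,\qquad
\xi=\chi\big[h_vk_x-\delta h_sk_x'-\delta A\cos(\Psi/\varepsilon)\,k_x'\big]+O(\varepsilon),
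$$
where $h$ is evaluated at $(e(x),S(x))$ and $A$ at $\varphi(S(x))$.

First let $\mu=dx$. The functions $h/s$, $h_v$, $h_s$ and $A$ are bounded in $C^1[0,\rho]$, uniformly on $\mathcal U$. One integration by parts therefore shows that each term of $F\xi/s$ or $|\xi|^2$ containing $\cos(\Psi/\varepsilon)$ or $\cos(2\Psi/\varepsilon)$ has integral $O(\varepsilon)$. In the remaining terms, replace the factor multiplying $\chi^2$ by its value at $x=0$. This gives
$$
\nabla\mathcal L_r=\int F\xi\,dx=W_vk_0-\delta W_sk_0'+\big(O(\rho)+O(\varepsilon)\big)s,
$$
$$
T_r=T_b\,\tau(\varphi(S(0)))+|h_vk_0-\delta h_sk_0'|^2+O(\rho)+O(\varepsilon),
$$
$$
\mathcal L_r=W(e(0),S(0))+\big(O(\rho)+O(\varepsilon)\big)s^2 .
$$
Since $h_v=W_v/h\le2/\sqrt B$, the second term of $T_r$ is at most $8|k_0|^2/B+O(\delta^2)$. Moreover $\tau(\varphi(S(0)))=\tau(\varphi(s))+O(\delta)$. The three claims follow with room to spare.

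Finally, once $\varepsilon$ is fixed, the functions $F\xi/s$, $|\xi|^2$ and $F^2/s^2$ are Lipschitz in $x$, uniformly on $\mathcal U$. Replacing $dx$ by $\mu$ changes their integrals by $O(c)$. ∎

### B.3 The ratchet

Choose $T_0>0$ with $2Ye^{-\lambda_GT_0}\le g/2$. Put $T_1=T_0+D+1$ and $b=\delta^2|k_\perp|^2$. Write $s_j=s(e_j)$ and $\varphi_j=\varphi(s_j)$.

Since $e_0=u_0-\gamma\sin\pi x$, for small $c$ we have
$$
s_0\ge2\delta\gamma\ge8,\qquad |y_0|\le s_0/2,\qquad \|e_0-\Pi e_0\|\le C_1\gamma\le \frac{C_1s_0}{2\delta}. \tag{B.2}
$$
In particular $e_0\in\mathcal U$.

**Lemma B.2.** *Suppose that the run obeys the profile and that, for all $j\le n$,*
$$
e_j\in\mathcal U,\qquad e_{j+1}=e_j+\eta_jV_j,\qquad \|V_j-V_j^\circ\|\le\nu s_j,\qquad |R_j-\tau(\varphi_j)|\le\Delta .
$$
*Then $e_{n+1}\in\mathcal U$ and $\sum_{j\le n}\eta_js_j\le Cs_{n+1}$, where $C$ is independent of $n$ and $\nu$. Moreover, for $j\le n+1$ with $t_j\ge T_1$,*
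$$
-e_j(0)\ge\tfrac12\omega_{\min}s_j,\qquad s_j\ge\tfrac12s_0\exp\big(b\,\omega_{\min}(t_j-T_1-1)\big).
$$

*Proof.* We have $R_j\in I$ for $j\le n$, so the conditions of Definition 3.2 apply.

*Step 1: the clock is slow.* Apply the functional $s$ to the update. For small $\delta$, and then small $\nu$,
$$
\frac{s_{j+1}}{s_j}=1-b\,\eta_j\omega_j\Big(\frac{W_s(e_j(0),s_j)}{s_j}+\iota_j\Big),\qquad|\iota_j|\le1. \tag{B.3}
$$
Thus $\log(s_{j+1}/s_j)=O(\delta^2)\eta_j$. Take $\delta$ so small that, over any time span of length $T_1+1$, the phase $\varphi_j$ changes by at most $1/16$ and $s_j$ changes by a factor of at most $2$.

*Step 2: the boundary error averages the recent weights.* Let $z_j=-y_j/s_j$ and $\mathbf e=(1,0)^T$. Evaluate the update at $x=0$ and $x=1$, and use $W_v=s(1+O(\kappa))$ together with Step 1. This gives
$$
z_{j+1}=z_j-\eta_jG(z_j-\omega_j\mathbf e)+\eta_j\epsilon_j,\qquad |\epsilon_j|=O(\kappa)+O(\delta)+O(\nu)\le\lambda_Gg/2 .
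$$
Since $\eta_j\le1/T_b$, the matrices $I-\eta_jG$ are positive semidefinite. They commute and have norm $1-\eta_j\lambda_G$. With $P_{j,i}=\prod_{i\le l<j}(I-\eta_lG)$, we obtain for $m<j\le n+1$
$$
z_j=P_{j,m}z_m+\sum_{i=m}^{j-1}\omega_i\,(P_{j,i+1}-P_{j,i})\,\mathbf e+\tilde\epsilon,\qquad|\tilde\epsilon|\le g/2. \tag{B.4}
$$
The matrices $P_{j,i+1}-P_{j,i}=\eta_iP_{j,i+1}G$ are positive semidefinite and sum to $I-P_{j,m}$. Taking $m=0$ gives
$$|z_j|\le\tfrac12+\omega_{\max}+\tfrac12<Y .$$

Now suppose $t_j\ge T_1$. Let $m$ be the last index with $t_m\le t_j-T_0$. Then $t_m\ge t_j-T_0-1\ge D$ and $\|P_{j,m}\|_{\rm op}\le e^{-\lambda_GT_0}$. Take the inner product of (B.4) with $\mathbf e$. The coefficients of the $\omega_i$ are nonnegative, and their sum lies in $[1-e^{-\lambda_GT_0},1]$. By the choice of $T_0$,
$$
\min_{m\le i<j}\omega_i-g\ \le\ -\frac{e_j(0)}{s_j}\ \le\ \max_{m\le i<j}\omega_i+g. \tag{B.5}
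$$
In particular $-e_j(0)\ge\omega_{\min}s_j/2$.

*Step 3: the clock advances.* Let $j\le n$ and $t_j\ge T_1$, and suppose $p_1(\varphi_j)>0$. By Step 1, the phase was within $1/8$ of $Z_1$ throughout $[t_j-T_1,t_j]$. The discrepancy was therefore in $I_1$ throughout that period. The profile gives $\omega_i\le\omega_-\le\bar\omega-2g$ for $m\le i<j$, and (B.5) gives $-e_j(0)/s_j\le\bar\omega-g$.

In the same way, $p_2(\varphi_j)>0$ implies $-e_j(0)/s_j\ge\bar\omega+g$. So (B.1) holds, and (B.3) yields
$$s_{j+1}\ge(1+2b\,\omega_{\min}\eta_j)\,s_j .$$
Together with Step 1, this proves the exponential lower bound. It also shows that $s_j\ge s_0/2$ for all $j\le n+1$, and that
$$\sum_{j\le n}\eta_js_j\le2s_0(T_1+1)+\frac{s_{n+1}}{2b\,\omega_{\min}}\le Cs_{n+1}.$$

*Step 4: the other directions stay small.* Since $\Pi V_j^\circ=V_j^\circ$, (B.2) gives, for small $\nu$,
$$\|e_{n+1}-\Pi e_{n+1}\|\le\frac{C_1s_0}{2\delta}+C_0\nu\sum_{j\le n}\eta_js_j\le(C_1+1)\frac{s_{n+1}}\delta .$$
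If $\delta Y\le1$, then also $\|\Pi e_{n+1}\|\le2C_0s_{n+1}/\delta$. Hence $\|e_{n+1}\|<Ms_{n+1}/\delta$. Steps 2 and 3 gave $|y_{n+1}|<Ys_{n+1}$ and $s_{n+1}\ge4$, so $e_{n+1}\in\mathcal U$. ∎

### B.4 Conclusion

*Part (i).* By Lemmas B.1 and B.2 and induction, $e_n\in\mathcal U$ and $R_n\in I$ for all $n$. For $t_n\ge T_1$ we have $\mathcal L_b\ge\omega_{\min}^2s_n^2/8$ and $\mathcal L_r\ge s_n^2$. The claim follows from the lower bound on $s_n$, after decreasing $c$.

On $\mathcal U$, the residual is bounded by a multiple of $s$, and the second derivatives of $\Phi$ in $(v,p)$ are bounded by a multiple of $1/s$. So the Hessians of both losses are bounded on $\mathcal U$, as used in Remark 4.3.

*Part (ii).* The network is $u_\theta(x)=N^{-1/2}\sum_{l=1}^Na_l\sigma(w_lx+b_l)+b_0$. Define
$$\Theta_{\theta,\theta'}(x,x')=\nabla_\theta u_\theta(x)\cdot\nabla_{\theta'}u_{\theta'}(x').$$
With probability tending to one, all initial parameters are at most $\log N$ in modulus. By the uniform law of large numbers, we may also assume that $\Theta_{\theta_0,\theta_0}=\Theta+o(1)$ in $C^5([0,1]^2)$. We work on this event and fix $a<a'<a''<1/2$.

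Let $\mathcal B$ be the convex set of parameters for which each triple $(a_l,w_l,b_l)$ is within $N^{a''-1/2}$ of its initial value. The kernel $\Theta_{\theta,\theta'}$ is $1$ plus an average over the neurons. On $\mathcal B$, the derivatives of each summand up to order six, in the inputs and the parameters, are bounded by a power of $\log N$. Hence $\Theta_{\theta,\theta'}=\Theta+o(1)$ in $C^5$, uniformly for $\theta,\theta'\in\mathcal B$.

We continue the induction while $s_n\le N^{a'}$. Suppose that $\theta_j\in\mathcal B$ and $e_j\in\mathcal U$ for $j\le n$, and that the hypotheses of Lemma B.2 hold before step $n$. The traces at $\theta_n$ differ from their infinite-width expressions by $o(1)$. So $|R_n-\tau(\varphi_n)|\le\Delta$, and the profile applies at step $n$.

Step $j$ moves each neuron by at most $\eta_js_jN^{-1/2}(\log N)^{O(1)}$. Lemma B.2 gives $\sum_{j\le n}\eta_js_j\le(C+1)s_n$. Therefore $\theta_{n+1}\in\mathcal B$ for large $N$.

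By the fundamental theorem of calculus, $(e_{n+1}-e_n)/\eta_n$ is given by the formula for $V$, with $\Theta$ replaced by the average of $\Theta_{\theta,\theta_n}$ over the segment from $\theta_n$ to $\theta_{n+1}$. It thus differs from $V$ by $o(1)s_n$ in $C^3$. By Lemma B.1, the hypotheses of Lemma B.2 hold at step $n$ as well.

It follows that $s_n$ exceeds $N^{a'}$ at a time $t_n=O(\log N)$. For large $N$ this time is at least $T_1$, by Step 1. At that step $|e_n(0)|\ge\omega_{\min}N^{a'}/2\ge N^a$. ∎

## Appendix C. Proof of Theorem 5.2

Consider the quadratic form $q_x(a,b)=a^2+xb^2-\varrho(1+x)ab$. It is positive definite exactly when $\varrho(1+x)<2\sqrt x$, that is, when $Q(\varrho)^{-1/2}<x<Q(\varrho)^{1/2}$.

*Part (i).* Let $\bar\omega=\sqrt{\omega_{\min}\omega_{\max}}$ and $x=\lambda_r/(\bar\omega\lambda_b)$. The coupling bounds the modulus of the cosine between the two gradients, so
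$$
\frac d{dt}(\mathcal L_b+\bar\omega\mathcal L_r)\le-\lambda_b\,q_x\big(|\nabla\mathcal L_b|,\bar\omega|\nabla\mathcal L_r|\big).
$$
The forms $q_x$ that occur are uniformly positive definite, and $|\nabla\mathcal L_i|^2\ge2k_{\min}\mathcal L_i$. Exponential decay follows.

*Part (ii).* We first prescribe $r(t)$ and $K(t)$, and then realize them by a residual map.

Let $X=\sqrt Q$. For a state $(a,b,\omega)\in(0,\infty)^2\times[1/X,X]$, set $\lambda_b=1+1/\omega$, $\lambda_r=1+\omega$, and
$$v_b=-\lambda_ba^2+\lambda_r\varrho ab,\qquad v_r=-\lambda_rb^2+\lambda_b\varrho ab .$$
Since $v_b+v_r=-\lambda_bq_\omega(a,b)$, this sum is positive at some state $(a,b,X)$. The state $(b,a,1/X)$ exchanges $v_b$ and $v_r$. Choose a smooth periodic path that spends almost half of its time at each of these two states. Then both $v_i(t)$ have positive mean.

For small $\epsilon>0$, the periodic functions $m_i(t)=\int_0^\infty e^{-\epsilon t'}v_i(t-t')\,dt'$ are positive. Put $\mathcal L_i=e^{\epsilon t}m_i$, so that $\dot{\mathcal L}_i=e^{\epsilon t}v_i$. Put $r_i=(\sqrt{2\mathcal L_i},0)\in\mathbb R^2$. On the first coordinates of the two blocks, let $K(t)$ be
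$$
\frac12\begin{pmatrix}a^2/m_b&-\varrho ab/\sqrt{m_bm_r}\\-\varrho ab/\sqrt{m_bm_r}&b^2/m_r\end{pmatrix}.
$$
Leave the second coordinates uncoupled, with smooth positive periodic diagonal entries chosen so that $\operatorname{Tr}K_{uu}/\operatorname{Tr}K_{rr}=\omega$. The coupling is then $\varrho$, the matrix $\Lambda=\operatorname{diag}(\lambda_bI,\lambda_rI)$ is the one given by the trace rule, and $\dot r=-K\Lambda r$. By periodicity, $K\succeq2k_{\min}I$ for some $k_{\min}>0$.

To realize this path, let $H=(K-k_{\min}I)^{1/2}$ and $w=-H\Lambda r\neq0$. Choose a smooth path of orthogonal matrices $U(t)$ whose first column is $w/|w|$, and set $J=HU$. With $\mathbf e$ the first unit vector of $\mathbb R^4$,
$$JJ^T=K-k_{\min}I,\qquad -J^T\Lambda r=|w|\,\mathbf e .$$
The function $s(t)=\int_0^t|w|$ increases to infinity. So we may regard $J$ as a smooth function of $s\ge0$, and extend it smoothly to $s<0$. For $\theta=(y,z)\in\mathbb R^4\times\mathbb R^4$ define
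$$
\mathbf r(y,z)=r(0)+\int_0^{y_1}J(s)\mathbf e\,ds+J(y_1)(y-y_1\mathbf e)+\sqrt{k_{\min}}\,z .
$$
Its kernel is at least $k_{\min}I$ everywhere.

Consider the curve $y=s(t)\mathbf e$, $z=-\sqrt{k_{\min}}\int_0^t\Lambda r$. Along it, $D\mathbf r=(J,\sqrt{k_{\min}}I)$. Hence its kernel is $K(t)$, its velocity is $-D\mathbf r^T\Lambda r$, and $\frac d{dt}\mathbf r=-K\Lambda r=\dot r$. It follows that $\mathbf r=r$ along the curve. So the curve is a trajectory of the trace rule, and both losses grow like $e^{\epsilon t}$. ∎

## Appendix D. Proof of Theorem 6.1

Let the proposals lie in $[\lambda_-,\lambda_+]$, and write $\mathcal E_n=E_n(\theta_n)$. Assume inductively that $\lambda^n_i\in[\lambda_-,\lambda_+]$ and $\mathcal E_n\le\mathcal E_0$. On the unit ball around $\theta_n$, the boundary values and the $L^2(\mu)$ norm of $F$ are then bounded independently of $n$. So are the gradient and the Hessian of $E_n$. For small $\eta$, Taylor's formula gives
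$$E_n(\theta_{n+1})\le\mathcal E_n-\tfrac\eta2|\nabla E_n(\theta_n)|^2 .$$
Thus $q_n\ge1$. The new weights lie in $[\lambda_-,\lambda_+]$, and constant proposals are not modified. By the arithmetic–geometric mean inequality,
$$
\mathcal E_{n+1}\le q_nE_n(\theta_{n+1})=\sqrt{\mathcal E_nE_n(\theta_{n+1})}\le\mathcal E_n-\tfrac\eta4|\nabla E_n(\theta_n)|^2. \tag{D.1}
$$
This closes the induction and shows that $\nabla E_n(\theta_n)\to0$.

*Part (i).* We use a compactness argument of the kind in [5]. By Lemma 3.1(a) with $v=0$, the sequence $u_n$ is bounded in $H^2$. Every subsequence has a further subsequence along which $\lambda^n\to\bar\lambda$ and $u_n\to\bar u$, weakly in $H^2$ and strongly in $C^1$.

Along it, $F(u_n)\to F(\bar u)$ weakly in $L^2$, and $DF(u_n)w\to DF(\bar u)w$ uniformly for each $w\in\mathcal H$. Hence
$$
\bar\lambda_r\int_0^1F(\bar u)\,DF(\bar u)w\,dx+\bar\lambda_b\big(\bar u(0)w(0)+\bar u(1)w(1)\big)=0\qquad\text{for all }w\in\mathcal H.
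$$
By Lemma 2.1, no nonzero functional on $H^2$ annihilates $\mathcal H$. So the identity holds for all $w\in H^2$. The surjectivity in Lemma 3.1(a) now gives $F(\bar u)=0$ and $\bar u(0)=\bar u(1)=0$. Thus $\bar u$ is the unique solution $u^*$, and the whole sequence converges in $C^1$.

*Part (ii).* Lemma 3.1(b) gives $|\nabla E_n(\theta_n)|^2\ge2k_{\min}\lambda_-\mathcal E_n$. By (D.1), $\mathcal E_n$ decays geometrically. Moreover,
$$q_n\ge(1-\eta k_{\min}\lambda_-)^{-1/2}>1 .$$
The steps have length $O(\sqrt{\mathcal E_n})$, so $\theta_n$ converges. For continuous proposals it follows that $\hat\lambda_i^{n+1}/\hat\lambda_i^n\to1$.

Hence there is $q>1$ such that the ratios $x_n=\lambda_i^n/\hat\lambda_i^n\in(0,1]$ satisfy $x_{n+1}\ge\min\{1,qx_n\}$ for all large $n$. They reach $1$ after finitely many steps and stay there. ∎
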